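# Generalizing Experimental Results for Ordered Outcomes by Leveraging Lattice Constraints on Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

We derive sharp bounds for transporting a randomized trial, with a real-valued outcome and finitely many arms, to a population in which only untreated outcomes are observed. We assume that baseline outcomes overlap, and that *probabilities of causation* are invariant across populations up to a stated tolerance. We also assume that the response profiles allowed by the mechanism form a known closed lattice, as they do under monotonicity or bounded effects. The sharp bounds on the target probability of exceeding any threshold are then explicit integrals of shortest-path distances, and they contain the binary bounds of Cinelli and Pearl as a special case. We also provide: (i) a converse, showing that no other closed set of profiles makes this formula sharp for all data and all choices of baseline arm; (ii) a criterion under which the bounds are attained at all thresholds at once, giving sharp bounds for means of bounded outcomes; and (iii) sharp bounds and identification conditions when further, exactly invariant trials report their baseline distribution and the risk of the endpoint.

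# 1 Introduction

A randomized trial is usually run in one population and acted upon in another. When the two differ in unmeasured causes of the outcome, a non-parametric selection diagram does not license transporting the results (Pearl and Bareinboim, 2014). Building on Huitfeldt et al. (2018), Cinelli and Pearl (2021) observed that knowledge of the mechanism can make the treated outcome independent of the population $S$ given the untreated outcome, $Y_1 \perp\!\!\!\perp S \mid Y_0$. Their main theorem converts this invariance into sharp bounds on the target risk. It requires a binary outcome, two arms, and exact invariance.

Parts of the more general problem have been studied. Gechter (2015) bounds target effects for non-binary outcomes under essentially the same invariance, by optimizing over couplings of two arms. Wu and Mao (2025) identify the transition probabilities of a categorical outcome from at least as many trials as categories. Shahn and Madigan (2025) argue that exact invariance will rarely hold, and examine specified violations. Asiaee et al. (2026) give sharp sensitivity bounds that condition on covariates and use no target outcomes. Functional constraints on non-binary outcomes have been analyzed within a single population. Closed forms exist for two ordered potential outcomes (Arnold et al., 2020; Nutz and Wang, 2022; Chaoge et al., 2026), and richer constraints are handled by linear programs whose size is exponential in the number of arms (Hashimoto et al., 2026). We know of no sharp closed form for transport under such constraints.

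In this paper, we give one. Assuming overlap, Theorem 1 bounds the target probability of exceeding any threshold, for (i) any real-valued outcome; (ii) any finite number of arms; (iii) any closed set of response profiles that is closed under minima and maxima; and (iv) any concave tolerance for departures from invariance. Theorem 2 shows that the condition in (iii) is exactly what this formula needs. Theorem 3 gives a criterion under which sharpness extends to means, and Theorem 4 adds endpoint risks from further trials. All results concern identification from population quantities.

# 2 Motivating example

### A three-arm trial

A hospital randomizes patients to placebo ($X=0$), a low dose ($X=1$) or a high dose ($X=2$). The outcome is no recovery ($Y=0$), partial recovery ($Y=1$) or full recovery ($Y=2$). A second hospital, which does not yet use the drug, asks how many of its patients would fully recover on the high dose.

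| | $Y=0$ | $Y=1$ | $Y=2$ |
|---|---|---|---|
| Source, placebo | 40% | 40% | 20% |
| Source, low dose | 35% | 20% | 45% |
| Source, high dose | 15% | 35% | 50% |
| Target, untreated | 70% | 10% | 20% |

Suppose $Y=f(X,H,U)$. Here $H=Y_0$ is the patient's natural course, and $U$ collects pharmacological factors that are independent of $H$ and have the same distribution in both hospitals. Suppose also that a higher dose never worsens the outcome. Then $(Y_1,Y_2)\perp\!\!\!\perp S\mid Y_0$ and $Y_0\le Y_1\le Y_2$.

### Why the binary bounds do not suffice

It is tempting to record only whether recovery is full. The baseline rate is 20% in both hospitals, so the binary bounds collapse to the trial's own figure of 50%.

That figure is impossible. Let $z=P(Y_0=0,Y_2=2)$. Reweighting the three baseline levels by $70/40$, $10/40$ and $20/20$ gives

$$P^*(Y_2=2)=1.75z+0.25(0.30-z)+0.20=0.275+1.5z .$$

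A patient counted in $z$ either leaves level 0 between placebo and low dose, or reaches level 2 between low and high dose. Each of these groups holds 5% of the trial. Hence $z\le 0.10$, and the target rate lies between 27.5% and 42.5%.

The binary analysis fails because invariance given $Y_0$ does not survive coarsening $Y_0$. Note also that monotonicity no longer yields a point, and that the low-dose arm is informative about the high dose. We now turn this argument into a general rule.

# 3 Building the structural model

Let the arms be $x=0,\dots,J$, with $0$ the baseline, and call $\mathbf Y=(Y_0,\dots,Y_J)\in\mathbb R^{J+1}$ the *response profile*. Its law is $P$ in the source and $P^*$ in the target. The trial reveals the law $\mu_x$ of each $Y_x$ under $P$. The target reveals only the law $\mu_0^*$ of $Y_0$.

### Functional constraints as a lattice

**Assumption 1 (mechanism).** In both populations $\mathbf Y\in\mathcal R$, where $\mathcal R\subseteq\mathbb R^{J+1}$ is a known closed set that contains the coordinatewise minimum and maximum of any two of its points.

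Any collection of constraints $Y_x\le h(Y_{x'})$, each with its own continuous nondecreasing $h$, defines such a lattice. Examples are monotone dose response (Manski, 1997), monotonicity in each factor of a factorial trial, a dose response with a known peak, and limits on individual harm or benefit, $a\le Y_x-Y_{x'}\le b$. The absence of constraints is the case $\mathcal R=\mathbb R^{J+1}$.

### Invariance, exact or approximate

**Assumption 2 (overlap).** $\mu_0^*$ has a density $w$ with respect to $\mu_0$.

**Assumption 3 (tolerance).** For every Borel set $A$ of profiles and $\mu_0^*$-almost every $y$,

$$P^*(A\mid Y_0=y)\le\beta\big(P(A\mid Y_0=y)\big),$$

where $\beta:[0,1]\to[0,1]$ is a known continuous, concave, nondecreasing function with $\beta(0)=0$ and $\beta(1)=1$.

Exact invariance, $\mathbf Y\perp\!\!\!\perp S\mid Y_0$, is the case $\beta(u)=u$. For $\Gamma\ge1$, the choice $\beta(u)=\Gamma u/(1-u+\Gamma u)$ lets the odds of each conditional probability change by a factor of $\Gamma$. The choice

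$$\beta(u)=\min\{\Gamma u,\ 1-(1-u)/\Gamma\}\tag{1}$$

keeps the conditional density ratio in $[1/\Gamma,\Gamma]$, in the manner of Tan (2006) and Asiaee et al. (2026). Such a tolerance is useful when conditioning on $Y_0$ opens a colliding path, a threat that Cinelli and Pearl point out.

A *model* is a pair $(P,P^*)$ that satisfies Assumptions 1–3 and reproduces the data. We assume throughout that a model exists. The *identified set* of a quantity is the set of its values over all models.

### Probabilities of causation as shortest paths

A *threshold event* is a set $T_{x,t}=\{r\in\mathcal R: r_x>t\}$ with $t\in[-\infty,\infty]$. In particular, $\emptyset$ and $\mathcal R$ are threshold events. The trial gives the probability $p(T_{x,t})=\mu_x((t,\infty))$ of each one, and the mechanism tells us which ones imply which.

A *route* from $F$ to $E$ is a finite sequence $F=F_0,\dots,F_N=E$ of threshold events in which, of any two consecutive members, one contains the other. Define

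$$d(F,E)=\inf_{\text{routes}}\ \sum_{i=1}^N\big(p(F_i)-p(F_{i-1})\big)^+,\qquad \kappa_E(s)=d(T_{0,s},E).\tag{2}$$

A subject who is outside $F$ and inside $E$ must enter at some step of each route. So $\kappa_E(s)$ bounds $P(Y_0\le s,\,E)$, an ordered version of the probability of necessity and sufficiency (Tian and Pearl, 2000). In Section 2 we used the route $T_{0,0}\subseteq T_{1,0}\supseteq T_{1,1}\subseteq T_{2,1}$.

Next, let $m$ be the law of $(Y_0,V)$ on $\Omega=\mathbb R\times[0,1]$, where $Y_0\sim\mu_0$ and $V$ is an independent uniform variable. For Borel $B\subseteq\Omega$, put

$$L=w(Y_0)\,\beta'(V),\qquad \rho_E(B)=\inf_{s\in[-\infty,\infty]}\big\{\kappa_E(s)+m(B\cap\{Y_0>s\})\big\}.\tag{3}$$

Both are computed from the data and the assumptions alone. Under exact invariance, $L=w(Y_0)$ and $V$ plays no role.

### Bounds for the target population

**THEOREM 1.** *Under Assumptions 1–3, for any threshold event $E=T_{x,t}$, the identified set of $P^*(Y_x>t)$ is the closed interval with endpoints*

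$$\underline P^*(E)=\int_0^\infty\big\{p(E)-\rho_E(L<\lambda)\big\}\,d\lambda,\qquad \overline P^*(E)=\int_0^\infty\rho_E(L>\lambda)\,d\lambda .$$

*Proof.* We characterize all the ways in which $E$ can depend on the baseline outcome, and optimize over them. See Appendix A.2. $\square$

One may read the target as the source reweighted by $L$. The quantity $\rho_E(B)$ is the largest possible probability of belonging to $B$ and reaching the endpoint. The upper bound assigns the endpoint to the most heavily weighted subjects first. The theorem says that routes capture every obstruction to doing so, and that one assignment is optimal at all weight levels simultaneously.

For two unconstrained arms, $\rho_E(B)=\min\{m(B),p(E)\}$. Under exact invariance the formula is then a classical rearrangement bound (Cambanis et al., 1976), which we do not claim as new. If moreover $Y$ is binary, write $P_{ij}=P(Y_i=j)$ and take $P^*_{01}\le P_{01}$ for definiteness. Then

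$$\overline P^*=\frac{P_{11}}{P_{01}}P^*_{01}+\frac{P_{01}-P^*_{01}}{P_{01}}\min\Big\{1,\frac{P_{11}}{1-P_{01}}\Big\},$$

which is the upper bound in Theorem 1 of Cinelli and Pearl (2021). The lower bound and the case $P^*_{01}>P_{01}$ follow in the same way.

Could the same formula be sharp for a larger class of mechanisms? The next result shows that it cannot.

**THEOREM 2.** *Let $\mathcal R$ be any closed set, not necessarily a lattice, and keep the other assumptions. The interval of Theorem 1 still contains $P^*(E)$. However, if $\mathcal R$ is not closed under both minima and maxima, there are a choice of baseline arm, finitely supported data and a threshold event $E$ such that, under exact invariance, $P^*(E)=0$ in every model while $\overline P^*(E)=1$.*

*Proof.* The data come from two crossing profiles that span an edge of a polytope. See Appendix A.3. $\square$

### From thresholds to means

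Different thresholds may require different extremal models. In that case, integrating the bounds over $t$ is valid for a mean but need not be sharp. The following condition on the source data and the mechanism settles the matter:

$$\kappa_{F'}(s)-\kappa_F(s)\ \text{ is nondecreasing in } s,\ \text{ for all threshold events } F\subseteq F'.\tag{M}$$

**THEOREM 3.** *Let Assumptions 1–3 hold.*

*(a) Under (M), one model attains the upper bounds of Theorem 1 for all arms and thresholds at once, and another attains all the lower bounds. Hence, if $0\le Y_x\le\tau$, the identified set of $\mathbb E^*[Y_x]$ is*

$$\Big[\int_0^\tau\underline P^*(T_{x,t})\,dt,\ \int_0^\tau\overline P^*(T_{x,t})\,dt\Big].$$

*(b) If (M) fails, there is a target baseline for which, under exact invariance, no model attains all the upper bounds.*

*(c) Condition (M) holds for all compatible data when $\mathcal R=\mathbb R^{J+1}$ and when $\mathcal R=\{r_0\le\dots\le r_J\}$.*

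*Proof.* See Appendix A.4. $\square$

Part (a) covers, for instance, restricted mean survival times. Condition (M) can fail under two-sided constraints. If $|Y_1-Y_0|\le1$ and both arms are uniform on $\{0,1,2\}$, then $\kappa_{T_{1,0}}-\kappa_{T_{1,1}}$ equals $1/3$ at $s=0$ and $0$ at $s=1$.

### Identification with endpoint risks from multiple source domains

Suppose $n\ge0$ further trials are available. Trial $i$ has baseline law $w_i\mu_0$, has the same conditional law of $\mathbf Y$ given $Y_0$ as the first source, and reports the risk $\theta_i$ of the endpoint $E$. Models must now reproduce these reports as well. For $f\in L^1(m)$, define

$$\Phi_E(f)=\int_0^\infty\rho_E(f>\lambda)\,d\lambda-\int_{-\infty}^0\big\{p(E)-\rho_E(f>\lambda)\big\}\,d\lambda .\tag{4}$$

Let $\gamma$ be the measure with distribution function $\kappa_E$, and let $\eta=\mu_0-\gamma$; both are nonnegative by (6) below. Define the interval

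$$I_E=\{y:\ \gamma((-\infty,y])>0\ \text{ and }\ \eta([y,\infty))>0\}.$$

Outside $I_E$, the first trial and the mechanism already determine whether a subject reaches the endpoint.

**THEOREM 4.** *Let Assumptions 1–3 hold, and suppose some model reproduces $\theta=(\theta_1,\dots,\theta_n)$. Then the identified set of $P^*(E)$ is the closed interval with endpoints*

$$\sup_{c\in\mathbb R^n}\Big\{c\cdot\theta-\Phi_E\Big(\sum_i c_iw_i-L\Big)\Big\},\qquad \inf_{c\in\mathbb R^n}\Big\{c\cdot\theta+\Phi_E\Big(L-\sum_i c_iw_i\Big)\Big\}.$$

*Under exact invariance, this interval is a single point if $w$ is a linear combination of $1,w_1,\dots,w_n$, $\mu_0$-almost everywhere on $I_E$. This condition is also necessary when $n=0$, and whenever $\theta$ lies in the relative interior of the set of reports compatible with the first trial.*

*Proof.* See Appendix A.5. $\square$

Both identification results of Cinelli and Pearl are instances. For a binary monotone response, $I_E\subseteq\{0\}$, so one trial suffices. For any binary response, two trials with different baseline risks make $1$ and $w_1$ span all functions of $Y_0$. With more levels, the rank condition of Wu and Mao (2025) involves all of them, whereas a single endpoint involves only the levels in $I_E$.

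# 4 Computing the bounds

If the outcome has $K$ levels, we may intersect $\mathcal R$ with the grid of possible values. This leaves at most $(J+1)(K-1)+2$ threshold events, however many of the $K^{J+1}$ profiles are allowed. Once the inclusions among these events are listed, one shortest-path computation gives $\kappa_E$. For piecewise linear $\beta$, the integrals in Theorem 1 are finite sums.

### Stylized example

In Section 2, $E=T_{2,1}$, $w=(1.75,\,0.25,\,1)$, and $\kappa_E$ equals $0.10$, $0.30$ and $0.50$ at $s=0,1,2$. Thus

$$\overline P^*=0.25(0.50)+0.75(0.30)+0.75(0.10)=0.425,$$

$$\underline P^*=0.25(0.50)+0.75(0.50-0.30)=0.275 .$$

The interval found by hand is therefore sharp. It widens to $[0.275,\,0.65]$ without the low-dose arm, and to $[0.20,\,0.80]$ without monotonicity.

### Real data example

Cinelli and Pearl transport the effect of vitamin A on child mortality from Aceh (Sommer et al., 1986) to West Java (Muhilal et al., 1988). In Aceh, 130 of 12,209 controls and 101 of 12,991 treated children died. In West Java, 250 of 5,445 controls died, or 4.59%.

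We treat these proportions as exact, impose no monotonicity, and use the tolerance (1). The sharp upper bound on treated mortality in West Java is 3.35% at $\Gamma=1$ and 3.97% at $\Gamma=2$. It reaches the untreated rate at $\Gamma\approx2.67$. Sampling error aside, the conclusion of benefit survives any smaller violation of invariance.

# 5 Conclusions

For binary outcomes, generalization reduces to bounding one probability of sufficiency. For ordered outcomes and lattice constraints, a curve of shortest-path distances takes over that role. It gives sharp bounds on threshold probabilities under exact or approximate invariance, and it can be computed mechanically from the implications that the mechanism supplies.

We have not obtained closed forms for means when (M) fails, or for further trials that report their entire treated distributions. Our bounds remain valid in those settings but need not be sharp. Finite-sample inference is also left for future work.

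# A Appendix

## A.1 Preliminaries

A *source law* is a law on $\mathcal R$ with marginals $\mu_0,\dots,\mu_J$. Along any route, $E\setminus F\subseteq\bigcup_i(F_i\setminus F_{i-1})$, and the $i$th set has probability $(p(F_i)-p(F_{i-1}))^+$. Hence every source law satisfies

$$P(E\setminus F)\le d(F,E).\tag{5}$$

It follows that $d(F,E)\ge(p(E)-p(F))^+$, with equality when one event contains the other. Concatenating routes gives the triangle inequality for $d$. Therefore

$$\kappa_E(-\infty)=0,\qquad\kappa_E(\infty)=p(E),\qquad 0\le\kappa_E(s')-\kappa_E(s)\le\mu_0((s,s'])\quad(s<s').\tag{6}$$

Substituting in (3) gives

$$\rho_E(\emptyset)=0,\qquad\rho_E(\Omega)=p(E),\qquad\rho_E(Y_0\le s)=\kappa_E(s).\tag{7}$$

Let $\mathcal Q$ be the set of laws of $(\mathbf Y,V)$ on $\mathcal R\times[0,1]$ with $Y_x\sim\mu_x$ for all $x$ and $(Y_0,V)\sim m$. Splitting $B\cap E$ according to whether $Y_0\le s$, and using (5), gives

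$$Q(B\cap E)\le\rho_E(B)\qquad\text{for all }Q\in\mathcal Q.\tag{8}$$

The set $\mathcal Q$ is convex. It is weakly compact, because the marginals are fixed and $\mathcal R$ is closed. For $f\in L^1(m)$, the map $Q\mapsto\int f\,1_{T_{x,t}}\,dQ$ is continuous on $\mathcal Q$. To see this, approximate $f$ in $L^1(m)$, and then $1_{(t,\infty)}$ in $L^1(\mu_x)$, by bounded continuous functions; the errors are uniform in $Q$. Consequently:

**Compactness principle.** *A family of equations $Q(B\cap F)=\rho_F(B)$ has a solution in $\mathcal Q$ if each finite subfamily does.*

## A.2 Proof of Theorem 1

Call a real function $g$ on threshold events a *share* if $g(\emptyset)=0$ and

$$0\le g(F')-g(F)\le p(F')-p(F)\qquad\text{whenever }F\subseteq F'.$$

If $g$ is a share, so is $p-g$. The first lemma shows that every share describes a subpopulation obeying the mechanism. It rests on two known ideas: sublattices are determined by pairwise constraints (Topkis, 1976), and feasible marginals on a sublattice can be coupled comonotonically (Queyranne et al., 1998).

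**Lemma 1.** *Let $g_1,\dots,g_N$ be shares with sum $p$. Let $\phi_1,\dots,\phi_N\ge0$ be Borel functions on $\Omega$ with sum $1$, such that $g_i(T_{0,s})=\int\phi_i1\{Y_0>s\}\,dm$ for all $s$. Then there are measures $Q_i$ on $\mathcal R\times[0,1]$ such that $Q_i(F)=g_i(F)$ for all threshold events $F$, the $(Y_0,V)$-marginal of $Q_i$ is $\phi_im$, and $\sum_iQ_i\in\mathcal Q$.*

*Proof.* Fix $g=g_i$ and let $M=g(\mathcal R)$. If $M=0$, take $Q_i=0$. Otherwise, note that $t\mapsto g(T_{x,t})$ is nonincreasing and its decrements are dominated by $\mu_x$. It is thus right-continuous, with limits $M$ and $0$. For $u\in(0,M)$, let $q_x(u)=\min\{t:g(T_{x,t})\le u\}$, so that

$$q_x(u)>t\iff g(T_{x,t})>u.$$

We claim that $q=(q_0(u),\dots,q_J(u))$ lies in $\mathcal R$. Fix $\varepsilon>0$. For any arms $x$ and $z$, possibly equal,

$$g(T_{x,q_x-\varepsilon})>u\ge g(T_{z,q_z}),$$

so the first event is not contained in the second. Thus some $r^{xz}\in\mathcal R$ has $r^{xz}_x>q_x-\varepsilon$ and $r^{xz}_z\le q_z$. The point $r=\max_x\min_zr^{xz}$ belongs to $\mathcal R$ and satisfies $q_x-\varepsilon<r_x\le q_x$ for every $x$. Since $\mathcal R$ is closed, $q\in\mathcal R$.

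The image of Lebesgue measure on $(0,M)$ under $u\mapsto q(u)$ is therefore a measure on $\mathcal R$ that gives mass $g(F)$ to each $F$. Its $Y_0$-marginal agrees with that of $\phi_im$. Obtain $Q_i$ by attaching $V$, drawn from its conditional law given $Y_0$ under $\phi_im$. The sum of the $Q_i$ has the required marginals. $\square$

The next lemma determines how the endpoint can depend on the baseline. Its proof uses the extension formula of McShane (1934).

**Lemma 2.** *A Borel function $\phi:\Omega\to[0,1]$ is a version of $Q(E\mid Y_0,V)$ for some $Q\in\mathcal Q$ if and only if*

$$\int\phi\,dm=p(E)\qquad\text{and}\qquad\int\phi\,1\{Y_0\le s\}\,dm\le\kappa_E(s)\ \text{ for all }s.\tag{9}$$

*Proof.* Necessity follows from (5). For sufficiency, put

$$G(s)=\int\phi\,1\{Y_0>s\}\,dm,\qquad g(F)=\inf_s\{G(s)+d(T_{0,s},F)\}.$$

If $F\subseteq F'$, the triangle inequality gives $d(\cdot,F)\le d(\cdot,F')\le d(\cdot,F)+p(F')-p(F)$. Taking $s=\infty$ gives $g(\emptyset)=0$. So $g$ is a share.

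Next, $g(T_{0,s'})=G(s')$ for every $s'$. The choice $s=s'$ gives "$\le$". For "$\ge$", note that $G(s)\ge G(s')$ when $s\le s'$, while $d(T_{0,s},T_{0,s'})=\mu_0((s',s])\ge G(s')-G(s)$ when $s>s'$. In particular, $g(\mathcal R)=p(E)$.

By (9), $G(s)+\kappa_E(s)\ge p(E)$ for all $s$. Hence $g(E)=g(\mathcal R)=p(E)$.

Apply Lemma 1 to the pairs $(g,\phi)$ and $(p-g,1-\phi)$. The first measure is carried by $E$, and the second gives $E$ mass zero. Their sum $Q$ therefore has $Q(E\mid Y_0,V)=\phi$. $\square$

We now optimize over (9), by a continuous version of the greedy algorithm of Edmonds (1970).

**Lemma 3.** *For any family of Borel subsets of $\Omega$ that is totally ordered by inclusion, some $Q\in\mathcal Q$ has $Q(B\cap E)=\rho_E(B)$ for every member $B$. Consequently, for $f\in L^1(m)$,*

$$\max_{Q\in\mathcal Q}\int f\,1_E\,dQ=\Phi_E(f).$$

*Proof.* By the compactness principle, it suffices to treat a finite family $B_1\subseteq\dots\subseteq B_N=\Omega$. Starting from $\phi_0=0$, we construct $\phi_{i-1}\le\phi_i\le1_{B_i}$ such that $\int\phi_i\,dm=\rho_E(B_i)$ and

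$$h_i(s):=\kappa_E(s)-\int\phi_i1\{Y_0\le s\}\,dm\ge0\qquad\text{for all }s.$$

Given $\phi_{i-1}$, let $\nu$ be the $Y_0$-marginal of $(1_{B_i}-\phi_{i-1})m$. By (3),

$$\delta:=\rho_E(B_i)-\int\phi_{i-1}\,dm=\inf_s\{h_{i-1}(s)+\nu((s,\infty))\}.$$

Thus $\delta\ge0$, and taking $s=-\infty$ gives $\delta\le\nu(\mathbb R)$. Let $\nu'\le\nu$ be the uppermost part of $\nu$ with mass $\delta$, defined by $\nu'((s,\infty))=\min\{\delta,\nu((s,\infty))\}$. Then

$$\nu'((-\infty,s])=\big(\delta-\nu((s,\infty))\big)^+\le h_{i-1}(s).$$

So $\phi_i=\phi_{i-1}+(1_{B_i}-\phi_{i-1})\frac{d\nu'}{d\nu}(Y_0)$ has the required properties.

By (7), $\phi_N$ satisfies (9). Lemma 2 gives $Q\in\mathcal Q$ with

$$Q(B_i\cap E)=\int_{B_i}\phi_N\,dm\ge\int\phi_i\,dm=\rho_E(B_i),$$

and (8) forces equality.

For the last claim, every $Q\in\mathcal Q$ satisfies

$$\int f\,1_E\,dQ=\int_0^\infty Q(f>\lambda,\,E)\,d\lambda-\int_{-\infty}^0\{p(E)-Q(f>\lambda,\,E)\}\,d\lambda .\tag{10}$$

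By (8) this is at most $\Phi_E(f)$. Applying the first claim to the sets $\{f>\lambda\}$ gives equality. $\square$

It remains to connect $\mathcal Q$ with the target. Representing a concave tolerance by an independent likelihood ratio $\beta'(V)$ is a device familiar from trade-off functions (Dong et al., 2022).

**Lemma 4.** *(a) Each $Q\in\mathcal Q$ defines a model, in which $P$ is the law of $\mathbf Y$ under $Q$ and $P^*(A)=\int L\,1_A\,dQ$. (b) For each model $(P,P^*)$ and each $E$, some $Q\in\mathcal Q$ has $\mathbf Y$-marginal $P$ and $P^*(E)=\int L\,1_E\,dQ$.*

*Proof.* The derivative $\beta'$ is nonnegative and nonincreasing, and $\int_0^u\beta'=\beta(u)$.

(a) Given $Y_0$, the variable $V$ is uniform. Hence $\mathbb E_Q[L\mid Y_0]=w(Y_0)$, and $P^*$ is a law on $\mathcal R$ with baseline $\mu_0^*$. Where $w>0$,

$$P^*(A\mid Y_0)=\mathbb E_Q[\beta'(V)1_A\mid Y_0]\le\int_0^{P(A\mid Y_0)}\beta'(v)\,dv=\beta\big(P(A\mid Y_0)\big).$$

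(b) Let $k(y)=P(E\mid Y_0=y)$. Draw $\mathbf Y\sim P$. Then draw $V$ uniformly on $[0,k(Y_0)]$ if $E$ occurs, and on $[k(Y_0),1]$ otherwise. This defines $Q^+\in\mathcal Q$, and replacing $V$ by $1-V$ defines $Q^-\in\mathcal Q$. We have

$$\int L1_E\,dQ^+=\int\beta(k)\,d\mu_0^*,\qquad\int L1_E\,dQ^-=\int\{1-\beta(1-k)\}\,d\mu_0^*.$$

Assumption 3, applied to $E$ and its complement, places $P^*(E)$ between these two numbers. Take $Q$ to be the corresponding mixture of $Q^+$ and $Q^-$. $\square$

By Lemma 4, the identified set is $\{\int L1_E\,dQ:Q\in\mathcal Q\}$, which is convex. By Lemma 3, its maximum is $\Phi_E(L)=\overline P^*(E)$ and its minimum is $-\Phi_E(-L)=\underline P^*(E)$. This proves Theorem 1. $\square$

## A.3 Proof of Theorem 2

Validity follows from (8), (10) and Lemma 4(b), none of which uses closure under minima or maxima.

Suppose $r,r'\in\mathcal R$ but $\max(r,r')\notin\mathcal R$. Let $\mathcal V=\mathcal R\cap\prod_x\{r_x,r'_x\}$. Its points are vertices of a box, so each is a vertex of the polytope $\operatorname{conv}\mathcal V$. Choose $u\in\mathcal V$ with the largest sum of coordinates.

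Since $u\ne\max(r,r')$, there is a coordinate $i$ that $u$ does not maximize over $\mathcal V$. A vertex that does not maximize a linear function has an adjacent vertex that improves it. So the polytope has an edge $[u,v]$ with $v_i>u_i$. By the choice of $u$, we have $v_j<u_j$ for some $j$. If instead a minimum is missing from $\mathcal R$, minimize the sum and interchange $u$ and $v$ to reach the same conclusion.

Take as trial data the marginals of the uniform law on $\{u,v\}$. Any source law is carried by $\mathcal V$ and has mean $(u+v)/2$. It is therefore carried by the edge $[u,v]$, and equals that uniform law.

Make $i$ the baseline arm, concentrate the target baseline at $v_i$, and let $E=T_{j,v_j}$. Then $P(E\mid Y_i=v_i)=0$, so $P^*(E)=0$ in every model.

On the other hand, $L=2\cdot1_B$ with $B=\{Y_i=v_i\}$. For $s<v_i$, we have $m(B\cap\{Y_i>s\})=1/2$. For $s\ge v_i$, we have $\kappa_E(s)\ge p(E)-p(T_{i,s})=1/2$. Thus $\rho_E(B)=1/2$ and $\overline P^*(E)=1$. $\square$

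## A.4 Proof of Theorem 3

**Part (a).** We first show that, for $B\subseteq B'$ and $F\subseteq F'$,

$$\rho_{F'}(B')+\rho_F(B)\ge\rho_F(B')+\rho_{F'}(B).\tag{11}$$

Write $a(s)=m(B\cap\{Y_0>s\})$, and define $a'$ likewise from $B'$. Then $a'-a$ is nonincreasing. For any $s$ and $s'$, consider the sum

$$\kappa_{F'}(s')+a'(s')+\kappa_F(s)+a(s).$$

If $s'\ge s$, condition (M) shows that it is at least $[\kappa_F(s')+a'(s')]+[\kappa_{F'}(s)+a(s)]$. If $s'<s$, the monotonicity of $a'-a$ shows that it is at least $[\kappa_F(s)+a'(s)]+[\kappa_{F'}(s')+a(s')]$. Each of these is at least the right side of (11). Taking the infimum over $s$ and $s'$ proves (11).

Now let $\emptyset=B_0\subseteq\dots\subseteq B_N=\Omega$, and put $g_i(F)=\rho_F(B_i)-\rho_F(B_{i-1})$. These functions vanish at $\emptyset$, are nondecreasing in $F$ by (11), and sum to $p$ by (7). They are therefore shares. By (3) and (8),

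$$\rho_{T_{0,s}}(B)=m(B\cap\{Y_0>s\}).\tag{12}$$

So Lemma 1 applies with $\phi_i=1_{B_i\setminus B_{i-1}}$. It gives $Q\in\mathcal Q$ with $Q(B_i\cap F)=\rho_F(B_i)$ for all $i$ and all $F$.

The compactness principle extends this to the family $\{L>\lambda\}$, and separately to the family $\{L<\lambda\}$. By (10) and Lemma 4(a), the two resulting models attain all the upper bounds and all the lower bounds, respectively. Finally, $\mathbb E^*[Y_x]=\int_0^\tau P^*(Y_x>t)\,dt$, and mixtures of the two elements of $\mathcal Q$ attain every intermediate value.

**Part (b).** Take $w(y)$ proportional to $1/(1+e^y)$, and suppose a model attains every upper bound. Under exact invariance,

$$P^*(F)=\int_0^\infty P(w(Y_0)>\lambda,\,F)\,d\lambda .$$

By (8), we then have $P(Y_0<u,\,F)=\rho_F(Y_0<u)$ for a dense set of $u$, which may depend on $F$. For $u>s$, the right side is at least $\kappa_F(s)$, by (7). Letting $u\downarrow s$ and using (5) gives $P(Y_0\le s,\,F)=\kappa_F(s)$. Hence $\kappa_{F'}(s)-\kappa_F(s)=P(Y_0\le s,\,F'\setminus F)$ is nondecreasing in $s$, and (M) holds.

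**Part (c), no constraints.** Apart from $\emptyset$ and $\mathcal R$, only events of the same arm can contain one another. For an event $F$ of an arm $x\ne0$, each route from arm $0$ passes through $\emptyset$ or $\mathcal R$. Thus

$$\kappa_F(s)=\min\{p(F),\,\mu_0((-\infty,s])\},$$

which satisfies (M). For events of arm $0$, we have $\kappa_F(s)=P(Y_0\le s,\,F)$, which also satisfies (M).

**Part (c), monotone response.** Let $p_x(t)=p(T_{x,t})$ and $D_x=p_x-p_{x-1}\ge0$. For Borel $B\subseteq\Omega$, define

$$g_0(t)=m(B\cap\{Y_0>t\}),\qquad g_x(t)=\inf_{v\in[-\infty,t]}\{g_{x-1}(v)+D_x(v)\}.$$

This is the familiar recursion for queues in series; its first step corresponds to the two-arm bound of Arnold et al. (2020). We claim that $g_x(t)=\rho_{T_{x,t}}(B)$.

The inequality $\rho_{T_{x,t}}(B)\le g_x(t)$ follows by induction from (12) and the routes $T_{x-1,v}\subseteq T_{x,v}\supseteq T_{x,t}$.

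For the reverse inequality, we check that $T_{x,t}\mapsto g_x(t)$ is a share. We have $g_x(-\infty)=m(B)$ and $g_x(\infty)=0$ for every $x$. For finite thresholds, $T_{z,u}\subseteq T_{x,t}$ holds exactly when $z\le x$ and $t\le u$. So it suffices to compare events of the same arm, and events of adjacent arms with the same threshold. Each $g_x$ is nonincreasing, which gives $0\le g_x-g_{x-1}\le D_x$. Suppose $p_{x-1}-g_{x-1}$ is nonincreasing, as it is for $x=1$. For $t<v\le t'$,

$$g_x(t)\le g_{x-1}(t)+D_x(t)\le g_{x-1}(v)+D_x(v)+p_x(t)-p_x(t').$$

The bound between the outer terms is immediate for $v\le t$. Taking the infimum over $v\le t'$ shows that $p_x-g_x$ is nonincreasing, so we have a share. Summing its increments along routes gives $g_x(t)\le g_0(s)+\kappa_{T_{x,t}}(s)$ for all $s$. This proves the claim.

Now take $B=\{Y_0\le s\}$ and $B'=\{Y_0\le s'\}$ with $s<s'$. Let $g$ and $g'$ be the corresponding functions, and put $\Delta_x=g'_x-g_x$. By (7), $\Delta_x(t)=\kappa_{T_{x,t}}(s')-\kappa_{T_{x,t}}(s)$. So (M) amounts to $\Delta_x(t)$ being nondecreasing in $x$ and nonincreasing in $t$.

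The function $\Delta_0$ is nonincreasing. Suppose $\Delta_{x-1}$ is too. Then

$$g'_x(t)=\inf_{v\le t}\{g_{x-1}(v)+D_x(v)+\Delta_{x-1}(v)\}\ge g_x(t)+\Delta_{x-1}(t),$$

so $\Delta_x\ge\Delta_{x-1}$. For $t'>t$, split the infimum defining $g'_x(t')$ into the ranges $v\le t$ and $t<v\le t'$. The first range gives $g_x(t)+\Delta_x(t)$. On the second, $\Delta_{x-1}(v)\le\Delta_{x-1}(t)\le\Delta_x(t)$. Hence $g'_x(t')\le g_x(t')+\Delta_x(t)$, so $\Delta_x$ is nonincreasing. $\square$

## A.5 Proof of Theorem 4

The reports depend only on the source law. By Lemma 4, the identified set is therefore the set of values of $\int L1_E\,dQ$ over those $Q\in\mathcal Q$ with $\int w_i1_E\,dQ=\theta_i$ for all $i$. This is a compact interval. Its maximum equals

$$\max_{Q\in\mathcal Q}\ \inf_{c\in\mathbb R^n}\Big\{c\cdot\theta+\int\Big(L-\sum_ic_iw_i\Big)1_E\,dQ\Big\}.$$

The expression in braces is continuous and affine in each argument, and $\mathcal Q$ is compact and convex. Under these conditions the maximum and infimum may be interchanged (Sion, 1958). Lemma 3 then gives the stated upper endpoint. Replacing $L$ by $-L$ gives the lower one.

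The identification claim needs one more lemma.

**Lemma 5.** *For $f\in L^1(\mu_0)$, the integral $\int f(Y_0)1_E\,dP$ has the same value for all source laws if and only if $f$ is $\mu_0$-almost everywhere constant on $I_E$.*

*Proof.* By Lemma 2, the possible measures $\gamma'=P(Y_0\in\cdot\,,\,E)$ are exactly those with $0\le\gamma'\le\mu_0$, total mass $p(E)$, and distribution function at most that of $\gamma$.

Each such $\gamma'$ vanishes on the half-line $\{y:\gamma((-\infty,y])=0\}$. It equals $\mu_0$ on the half-line $\{y:\eta([y,\infty))=0\}$, because for those $y$

$$\gamma'([y,\infty))\ge\gamma([y,\infty))=\mu_0([y,\infty)).$$

So all the $\gamma'$ agree off $I_E$ and have the same mass on $I_E$. This proves sufficiency.

For necessity, let $\xi$ be the restriction of $\gamma\otimes\eta$ to a Borel subset of $\{(y,y'):y\le y'\}$. Its marginals satisfy $\xi_1\le\gamma$ and $\xi_2\le\eta$, since $\gamma$ and $\eta$ have mass at most one. The measure $\gamma-\xi_1+\xi_2$ moves mass upward, so it is a possible $\gamma'$. Hence $\int\{f(y')-f(y)\}\,d\xi=0$. As the subset was arbitrary, $f(y)=f(y')$ for $\gamma\otimes\eta$-almost all pairs with $y\le y'$.

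Thus, for $\gamma$-almost every $y\in I_E$, the function $f$ equals $f(y)$ $\eta$-almost everywhere on $[y,\infty)$. These half-lines are nested and have positive $\eta$-measure. So $f$ equals a single constant $b$, $\gamma$-almost everywhere on $I_E$.

Likewise, for $\eta$-almost every $y'\in I_E$, the function $f$ equals $f(y')$ $\gamma$-almost everywhere on $(-\infty,y']$. This half-line has positive $\gamma$-measure, all of it inside $I_E$, so $f(y')=b$. Since $\mu_0=\gamma+\eta$, the lemma follows. $\square$

Under exact invariance $L=w(Y_0)$. If $w-\sum_ic_iw_i$ is constant on $I_E$, Lemma 5 shows that $P^*(E)-c\cdot\theta$ is the same in all models, so $P^*(E)$ is identified.

Conversely, on the convex set of compatible reports $\theta$, the upper endpoint is concave and the lower endpoint is convex. Their difference is concave and nonnegative. If it vanishes at a point of the relative interior, it vanishes everywhere, and both endpoints equal one affine function $c_0+c\cdot\theta$. Then $\int(w-\sum_ic_iw_i)1_E\,dP=c_0$ for every source law. By Lemma 5, $w-\sum_ic_iw_i$ is almost everywhere constant on $I_E$. For $n=0$, Lemma 5 applies directly to $w$. $\square$
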